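# A Short Proof of the Sorting Theorem for the Quasiconcave Envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the smallest quasiconcave function that is monotone, Lipschitz continuous and permutation invariant, and that respects given lower bounds and rankings on $J$ sample points. Wu, Haskell, Huang and Xu showed that a sorting algorithm finds its sample values with $O(J^2)$ linear programs (LPs), and that any further value then costs $O(\log J)$ LPs. We give a short, self-contained proof of both results, for the same algorithms and under the same hypotheses. A separating hyperplane bounds the envelope from below, and one comparison function bounds it from above. The proof uses no representation theorem, no disjunctive reformulation and no auxiliary algorithm.

## 1. Introduction

Suppose that an unknown quasiconcave function on $\mathbb R^N$ is observed only through lower bounds and pairwise rankings on a finite set $\Theta$. Let $\mathcal F$ be the class of functions that fit these observations and have some prescribed shape properties. The most cautious estimate of the unknown function is the *quasiconcave envelope* (QCoE)

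$$\psi(x):=\inf_{f\in\mathcal F}f(x),\qquad x\in\mathbb R^N. \tag{1.1}$$

The *value problem* asks for $\psi$ on $\Theta$, and the *interpolation problem* asks for $\psi$ elsewhere. The class $\mathcal F$ is in general not convex, so it is not evident that either problem is tractable.

For concave functions, such problems reduce to linear programming through affine majorants; see Boyd and Vandenberghe [2, Section 6.5.5] and Armbruster and Delage [1]. Mukherjee et al. [6] treat quasiconvex regression by mixed integer programming. Quah and Tang [8] study the ordinal question of whether given comparisons extend to a convex preference. Haskell et al. [4] compute a QCoE by a mixed integer LP built from *kinked majorants*, which are maxima of an affine function and a constant.

Wu, Haskell, Huang and Xu [11] showed that polynomially many LPs suffice, and we know of no proof of their theorem other than their own. They start from a representation theorem for kinked majorants taken from [4]. They turn (1.1) into a finite disjunctive program, using symmetrization and compactness, and show that a single such program determines all the sample values. They then introduce a second algorithm with disjunctive subproblems. Five lemmas show that this algorithm solves the program and agrees with the sorting algorithm.

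Our contribution is a proof that works with $\psi$ directly. The LPs in step $t$ of the algorithm define a concave function $g_t$. For a suitable constant $c$, we show that

$$\min\{\psi,\ \max\{c,g_t\}\}$$

belongs to $\mathcal F$. Since $\psi$ is the least member of $\mathcal F$, it follows that $\psi\le\max\{c,g_t\}$. Membership is easy to check because the comparison function inherits most of its constraints from $\psi$. This step replaces the representation theorem, both reformulations and the second algorithm. With another value of $c$, it also proves the interpolation theorem.

The remaining ingredients are known. The model, both algorithms and Propositions 3.1 and 4.1 are due to [11], as is the insight that points of low value can be ignored when higher values are computed. The separation argument in Lemma 4.3 is a form of Plastria's [7], which is also adapted in [11]. The shifted sample points used there appear in the description of the level sets of $\psi$ in [12, Section 4]. That section also expresses $\psi$ through truncated LP values when there are no rankings. Our induction follows the pattern of Dijkstra's algorithm [3] and of its generalization by Knuth [5]. We prove everything we use, except for two textbook facts.

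Section 2 states those facts, and Section 3 defines the envelope. Section 4 proves the main theorem, and Section 5 treats interpolation. Section 6 covers variants of the model, and Section 7 concludes.

**Notation.** We write $[I]=\{1,\dots,I\}$, and $\mathbf 1$ for the all-ones vector in $\mathbb R^N$. Vectors are compared componentwise and functions pointwise.

## 2. Preliminaries

Fix $L\ge0$ and a factorization $N=MK$. Split each $x\in\mathbb R^N$ into blocks $x(1),\dots,x(M)\in\mathbb R^K$. The group $\Sigma$ of permutations of $[M]$ acts by $\sigma(x):=(x(\sigma(1)),\dots,x(\sigma(M)))$.

**Definition 2.1.** Let $\mathcal S$ be the class of functions $f:\mathbb R^N\to\mathbb R$ such that, for all $x,y\in\mathbb R^N$:

- [QCo] $f(\lambda x+(1-\lambda)y)\ge\min\{f(x),f(y)\}$ for all $\lambda\in[0,1]$;
- [Mon] $f(x)\ge f(y)$ if $x\ge y$;
- [Lip] $f(x)\ge f(y)-L\|x-y\|_\infty$;
- [Prm] $f(x)\ge f(\sigma(x))$ for all $\sigma\in\Sigma$.

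By symmetry, [Lip] is the usual Lipschitz condition, and [Prm] forces $f(x)=f(\sigma(x))$.

Every inequality in the definition has the form

$$f(z)\ge\Phi(f),\qquad\text{with $z$ a point and $\Phi$ nondecreasing in } f. \tag{2.1}$$

Such an inequality passes from a family of functions to its pointwise infimum $h$, provided $h$ is real-valued. Indeed, $f(z)\ge\Phi(f)\ge\Phi(h)$ for every $f$ in the family. Hence $\mathcal S$ is closed under real-valued infima. It is also closed under $f\mapsto\max\{c,f\}$ for $c\in[-\infty,\infty)$, because $r\mapsto\max\{c,r\}$ is nondecreasing and $1$-Lipschitz.

**Fact 2.2** (Separation [9, Section 11]). *If $A\subset\mathbb R^N$ is nonempty, closed and convex, and $x\notin A$, then some $\xi\in\mathbb R^N$ satisfies $\langle\xi,y-x\rangle>0$ for all $y\in A$.*

The next fact serves only to keep the LPs small.

**Fact 2.3** (Assignment duality [10, Chapter 17]). *For every $C\in\mathbb R^{M\times M}$,*

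$$\min_{\sigma\in\Sigma}\sum_{m=1}^M C_{\sigma(m),m}=\max_{\alpha,\beta\in\mathbb R^M}\Big\{\sum_{m=1}^M(\alpha_m+\beta_m):\ \alpha_l+\beta_m\le C_{l,m}\ \ \forall\, l,m\in[M]\Big\},$$

*and the maximum is attained.*

## 3. Quasiconcave Envelope

The data consist of a set $\Theta\subset\mathbb R^N$ of $J\ge1$ points, lower bounds $\hat v:\Theta\to\mathbb R$, and an arbitrary relation $\mathcal R\subset\Theta\times\Theta$. The admissible class $\mathcal F$ consists of those $f\in\mathcal S$ that satisfy:

- [Mjr] $f(\theta)\ge\hat v(\theta)$ for all $\theta\in\Theta$;
- [Rnk] $f(\theta)\ge f(\theta')$ for all $(\theta,\theta')\in\mathcal R$.

Define $\psi$ by (1.1), and put $v_{\max}:=\max_{\theta\in\Theta}\hat v(\theta)$.

**Proposition 3.1.** *We have $\psi\in\mathcal F$ and $\psi\le v_{\max}$.*

*Proof.* The constant $v_{\max}$ belongs to $\mathcal F$. For any fixed $\theta\in\Theta$, every $f\in\mathcal F$ satisfies $f(x)\ge\hat v(\theta)-L\|x-\theta\|_\infty$. Thus $\psi$ is real-valued and at most $v_{\max}$. All six properties have the form (2.1), so they pass to $\psi$. ∎

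## 4. Value Problem

Let $\mathcal D_t=((\theta_1,u_1),\dots,(\theta_t,u_t))$ be a list of $t\ge1$ distinct points of $\Theta$, each paired with a real number. We call these points *sorted*, and we write $U_t:=\Theta\setminus\{\theta_1,\dots,\theta_t\}$ for the unsorted ones. The list is *correct* if

$$u_j=\psi(\theta_j)\ \text{ for all } j\in[t],\qquad u_1\ge\dots\ge u_t,\qquad \psi\le u_t\ \text{ on } U_t.$$

A correct list of length $J$ is called a *decomposition* of $\Theta$ in [11].

### 4.1. Sorting Algorithm

Put $\Xi:=\{\xi\in\mathbb R^N:\xi\ge0,\ \|\xi\|_1\le L\}$, and set $\hat v(x):=-\infty$ for $x\notin\Theta$. Given $\mathcal D_t$ and $x\in\mathbb R^N$, let $\ell_t(x)$ be the optimal value of the LP that minimizes $\upsilon$ over $(\upsilon,\xi)\in\mathbb R\times\Xi$ subject to

$$\upsilon+\langle\xi,\sigma(\theta_j)-x\rangle\ge u_j\qquad\forall\, j\in[t],\ \sigma\in\Sigma, \tag{4.1}$$

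$$\upsilon\ge\hat v(x),\qquad\qquad \upsilon\ge u_j\quad\forall\, j\in[t]\text{ with }(x,\theta_j)\in\mathcal R. \tag{4.2}$$

The *predictor* of [11] is

$$\pi_t(x):=\min\{u_t,\ell_t(x)\}.$$

Although (4.1) has $t\cdot M!$ constraints, the LP can be written compactly.

**Proposition 4.1.** *The number $\ell_t(x)$ is the optimal value of an LP with $1+N+2tM$ variables and $O(N+tM^2)$ constraints.*

*Proof.* For fixed $j$, (4.1) says that $\upsilon-\langle\xi,x\rangle+\min_\sigma\langle\xi,\sigma(\theta_j)\rangle\ge u_j$. Apply Fact 2.3 with $C_{l,m}=\langle\theta_j(l),\xi(m)\rangle$. The condition holds exactly when some $\alpha^j,\beta^j\in\mathbb R^M$ satisfy

$$\upsilon-\langle\xi,x\rangle+\sum_{m=1}^M(\alpha^j_m+\beta^j_m)\ge u_j,\qquad \alpha^j_l+\beta^j_m\le\langle\theta_j(l),\xi(m)\rangle\quad\forall\, l,m\in[M].$$

These constraints are linear in $(\upsilon,\xi,\alpha^j,\beta^j)$, and we use them in place of (4.1). ∎

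**Algorithm 1** (Sorting [11]).

1. Choose $\theta_1\in\arg\max_{\theta\in\Theta}\hat v(\theta)$, and set $u_1:=v_{\max}$.
2. For $t=1,\dots,J-1$, choose $\theta_{t+1}\in\arg\max_{\theta\in U_t}\pi_t(\theta)$, and set $u_{t+1}:=\pi_t(\theta_{t+1})$.
3. Return $\mathcal D_J$.

The following is the main theorem of [11].

**Theorem 4.2.** *However ties are broken, Algorithm 1 returns a decomposition of $\Theta$. In particular, $\psi(\sigma(\theta_j))=u_j$ for all $j\in[J]$ and $\sigma\in\Sigma$. The algorithm solves $J(J-1)/2$ LPs, each of the size given in Proposition 4.1.*

### 4.2. Proof of Theorem 4.2

Fix a correct list $\mathcal D_t$. We show that:

1. no prediction exceeds the true value;
2. no unsorted point has a true value above the largest prediction on $U_t$.

Together, these statements force the largest prediction to be exact.

Eliminating $\upsilon$ from the LP gives $\ell_t=\max\{g_t,b_t\}$. Here $b_t(x)$ is the largest right-hand side in (4.2), and

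$$g_t(x):=\min_{\xi\in\Xi}\ \max_{j\in[t],\,\sigma\in\Sigma}\big\{u_j+\langle\xi,x-\sigma(\theta_j)\rangle\big\}. \tag{4.3}$$

For fixed $\xi\in\Xi$, the inner maximum is $\langle\xi,x\rangle$ plus a constant. It therefore satisfies [QCo], [Mon] and [Lip], and it is at least $u_j$ at $x=\theta_j$. These properties pass to the minimum $g_t$. The function $g_t$ also satisfies [Prm], because $\Sigma$ acts as a group of orthogonal maps that preserve $\Xi$. Thus $g_t\in\mathcal S$, and $g_t(\theta_j)\ge u_j=\psi(\theta_j)$ for all $j\in[t]$.

By the closure properties in Section 2, for every $c\in[-\infty,\infty)$,

$$f_{t,c}:=\min\{\psi,\max\{c,g_t\}\}\quad\text{belongs to $\mathcal S$ and equals $\psi$ at the sorted points.} \tag{4.4}$$

**Lemma 4.3.** *If $\mathcal D_t$ is correct, then $\pi_t(x)\le\psi(x)$ for all $x\in\mathbb R^N$.*

*Proof.* We have $b_t\le\psi$, because $\psi$ satisfies [Mjr] and [Rnk]. So it suffices to show that $a:=\min\{u_t,g_t(x)\}\le\psi(x)$.

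Suppose that $\psi(x)<a$. The closed convex set $A:=\{y:\psi(y)\ge a\}$ then contains $\theta_1$ but not $x$. In particular, $\psi$ is not constant, so $L>0$. Take $\xi$ from Fact 2.2. By [Mon], $A$ contains every $y\ge\theta_1$, which forces $\xi\ge0$. Rescale $\xi$ so that $\langle\xi,\mathbf 1\rangle=L$; then $\xi\in\Xi$.

Let $j\in[t]$ and $\sigma\in\Sigma$. Since $\psi(\sigma(\theta_j))=u_j\ge a$, [Lip] shows that

$$y:=\sigma(\theta_j)-\frac{u_j-a}{L}\,\mathbf 1\in A.$$

For this $y$, the inequality $\langle\xi,y-x\rangle>0$ reads $u_j+\langle\xi,x-\sigma(\theta_j)\rangle<a$. This holds for each of the finitely many pairs $(j,\sigma)$, so $g_t(x)<a$. That contradicts the definition of $a$. ∎

**Lemma 4.4.** *If $\mathcal D_t$ is correct and $t<J$, then $\max_{U_t}\psi\le\max_{U_t}\pi_t$.*

*Proof.* Put $c:=\max_{U_t}\ell_t$ and $f:=f_{t,c}$. On $U_t$ we have $g_t\le c$, and so $f=\min\{\psi,c\}$ there.

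We claim that $f\in\mathcal F$. By (4.4), only [Mjr] and [Rnk] need checking. Fix $\theta\in\Theta$, and consider those of these inequalities whose left-hand side is $f(\theta)$.

- If $f(\theta)=\psi(\theta)$, they hold because they hold for $\psi$ and $f\le\psi$.
- Otherwise $\theta\in U_t$ and $f(\theta)=c\ge b_t(\theta)$. This gives [Mjr], and it gives [Rnk] when $\theta'$ is sorted. When $\theta'$ is unsorted, [Rnk] holds because $f(\theta')\le c$.

Hence $f\in\mathcal F$, and so $\psi\le f\le c$ on $U_t$. Correctness also gives $\psi\le u_t$ on $U_t$. Finally, $\min\{u_t,c\}=\max_{U_t}\pi_t$. ∎

*Proof of Theorem 4.2.* The list $\mathcal D_1$ is correct, because $\psi\le v_{\max}=\hat v(\theta_1)\le\psi(\theta_1)$. If $\mathcal D_t$ is correct and $t<J$, the two lemmas give

$$u_{t+1}=\pi_t(\theta_{t+1})\le\psi(\theta_{t+1})\le\max_{U_t}\psi\le\max_{U_t}\pi_t=u_{t+1}.$$

Equality holds throughout, and $u_{t+1}\le u_t$, so $\mathcal D_{t+1}$ is correct. By induction, $\mathcal D_J$ is a decomposition, and [Prm] gives the values at the permuted points. Step $t$ solves $J-t$ LPs, for a total of $J(J-1)/2$. ∎

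## 5. Interpolation

Let $\mathcal D_J$ be a decomposition. Each of its initial segments $\mathcal D_t$ is correct, so Section 4.2 applies to all of them.

**Algorithm 2** (Interpolation at $x$ [11]).

1. Set $p:=1$ and $q:=J$.
2. While $p<q$, put $t:=\lfloor(p+q)/2\rfloor$. If $\pi_t(x)<u_{t+1}$, set $p:=t+1$; otherwise set $q:=t$.
3. Return $\pi_p(x)$.

**Theorem 5.1.** *For every $x\in\mathbb R^N$, Algorithm 2 returns $\psi(x)$. It solves at most $\lceil\log_2J\rceil+1$ LPs.*

*Proof.* Put $u_{J+1}:=-\infty$, and fix $t\in[J]$. Since $\psi\le u_{t+1}$ on $U_t$, the function (4.4) with $c=u_{t+1}$ equals $\psi$ on all of $\Theta$. It therefore belongs to $\mathcal F$, and so

$$\psi(x)\le\max\{u_{t+1},g_t(x)\}\le\max\{u_{t+1},\ell_t(x)\}. \tag{5.1}$$

We show that the algorithm maintains the two inequalities

$$\psi(x)\le u_p\qquad\text{and}\qquad\psi(x)\le\ell_q(x).$$

They hold at the start, by Proposition 3.1 and by (5.1) with $t=J$. Since $u_t\ge u_{t+1}$, the test in step 2 is equivalent to $\ell_t(x)<u_{t+1}$. If the test succeeds, (5.1) gives $\psi(x)\le u_{t+1}$. If it fails, (5.1) gives $\psi(x)\le\ell_t(x)$. Either update thus preserves both inequalities.

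At termination $p=q$, so $\psi(x)\le\pi_p(x)$. Lemma 4.3 gives the reverse inequality. Each pass solves one LP and reduces the number of indices in $[p,q]$ from $n$ to at most $\lceil n/2\rceil$. Step 3 solves one more LP. ∎

The proof uses only $g_t\le\ell_t$ and $\pi_t\le\psi$. Hence the constraints (4.2) may be omitted during interpolation, even when $x\in\Theta$.

## 6. Extensions

The argument also covers the variants of the sorting algorithm in [11], and it recovers the finite program studied there. Nothing in this section is needed for Theorems 4.2 and 5.1.

**Non-Monotone Functions.** Remove [Mon] from $\mathcal S$, and remove the condition $\xi\ge0$ from $\Xi$. In Lemma 4.3, rescale $\xi$ so that $\|\xi\|_1=L$, and replace $\mathbf 1$ by the vector of signs of $\xi$. The proofs are otherwise unchanged. Expressing $\|\xi\|_1\le L$ linearly takes $N$ additional variables.

**Non-Permutation Invariant Functions.** This is the case $M=1$.

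**The Disjunctive Program.** Let $Z:=\{\sigma(\theta):\theta\in\Theta,\ \sigma\in\Sigma\}$. In [11], the value problem is written as the minimization of $\sum_{z\in Z}v(z)$ over $v:Z\to\mathbb R$ and $s:Z\to\Xi$, subject to

$$\begin{aligned}
v(z)+\max\{\langle s(z),z'-z\rangle,0\}&\ge v(z') &&\forall\, z,z'\in Z,\\
v(\sigma(\theta))&\ge v(\sigma'(\theta')) &&\forall\,(\theta,\theta')\in\mathcal R,\ \sigma,\sigma'\in\Sigma,\\
v(\sigma(\theta))&\ge\hat v(\theta) &&\forall\,\theta\in\Theta,\ \sigma\in\Sigma.
\end{aligned}$$

**Corollary 6.1.** *The restriction $\psi|_Z$ is the pointwise least feasible $v$, and hence the unique optimal one.*

*Proof.* Let $(v,s)$ be feasible. The function

$$h(x):=\min_{z\in Z}\big\{v(z)+\max\{\langle s(z),x-z\rangle,0\}\big\}$$

satisfies [QCo], [Mon] and [Lip], and it equals $v$ on $Z$. It follows that $x\mapsto\min_{\sigma}h(\sigma(x))$ belongs to $\mathcal F$. Hence $\psi\le h=v$ on $Z$.

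Conversely, $v=\psi|_Z$ satisfies the last two groups of constraints. For the first group, fix $z\in Z$, and let $t$ be the number of indices $j$ with $u_j>\psi(z)$. The constraints with $z'=\sigma(\theta_j)$ and $j>t$ hold for any $s(z)$, which settles the case $t=0$. If $t\ge1$, then $u_t>\psi(z)$, so Lemma 4.3 gives $g_t(z)\le\psi(z)$. Taking $s(z)$ to be a minimizer in (4.3) at $x=z$ then satisfies the constraints with $j\le t$. ∎

## 7. Conclusion

The sorting and interpolation theorems of Wu, Haskell, Huang and Xu follow from two bounds on the envelope. Separation shows that the predictor never exceeds $\psi$. Minimality of $\psi$, tested against $\min\{\psi,\max\{c,g_t\}\}$, shows that the prediction selected by either algorithm is exact. Tied values and cyclic rankings need no separate treatment. Since the algorithms are unchanged, we refer to [11] for numerical experiments.
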